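\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Val}{\mathtt{Val}}

\title{The Sharp Rate of Convergence in Zero-Sum State-Blind\\ Stochastic Games with Vanishing Stage Duration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a state-blind stochastic game the players see each other's actions, but never the state. Novikov proved that the value of a finite game of this kind converges, as the stage duration $h$ vanishes, to the viscosity solution of a partial differential equation.

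We prove convergence for finite action sets $I,J$, bounded payoffs and an arbitrary measurable state space $\Omega$, and we find the worst-case error. For payoffs in $[-1,1]$ and a discount rate $\lambda\le 1$, the error is at most an absolute constant times
\[
\min\left\{1,\sqrt{Dh/\lambda}\right\},\qquad D=\min\{|\Omega|,\ 1+\ln(|I||J|)\}.
\]
This is optimal up to an absolute constant, simultaneously in $h$, $\lambda$ and the numbers of states and actions, provided that $h\le 1/16$ and that there are at least five states, five actions for one player and two for the other. We also obtain the corresponding bounds for every continuous nonincreasing weight function.
\end{abstract}

\tableofcontents

\bigskip
\noindent\textbf{Notation:}
\begin{itemize}
\item $\Delta(X)$ is the set of probability measures on $X$, and $\delta_x$ is the Dirac mass at $x$. If $X$ is infinite, then $|X|=+\infty$.
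\item For a signed measure $z$ and a bounded measurable function $f$, we write $\langle z,f\rangle=\int f\,dz$ and $\|z\|_1=\sup\{\langle z,f\rangle:\|f\|_\infty\le1\}$.
\item A Markov kernel $P$ acts on measures by $z\mapsto zP$ and on functions by $f\mapsto Pf$. Thus $\langle zP,f\rangle=\langle z,Pf\rangle$ and $\|zP\|_1\le\|z\|_1$.
\item $\Val_{I\times J}$ is the value in mixed actions of a matrix game.
\end{itemize}

\section{Introduction}

\textbf{Zero-sum stochastic games with stage duration} are a version, due to Neyman \cite{Ney13}, of the stochastic games of Shapley \cite{Sha53}. In a stage of duration $h$, the payoff and the probability of leaving the current state are multiplied by $h$. When the state is observed, the values converge as $h\to0$ \cite{Ney13}, and Sorin and Vigeral \cite{SV16} give error estimates. Their method uses the fact that the Shapley operator for duration $h$ is a convex combination of the identity and the operator for duration $1$.

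In \textbf{state-blind stochastic games} only the actions are observed, and this fact is no longer available. Novikov \cite[Theorem~2]{Nov25} proved that, for finite state and action sets and a continuous nonincreasing weight function $k$, the values nevertheless converge uniformly. The limit is the viscosity solution of
\begin{equation}\label{eq:pde}
0=\partial_t v(t,p)+\Val_{I\times J}\big[k(t)\langle p,g(i,j)\rangle+\langle p\,q(i,j),\nabla v(t,p)\rangle\big],
\end{equation}
where $p$ is the belief on the state, $g$ is the payoff and $q$ is the kernel. Sorin \cite{Sor18} had proved the analogous statement for discretizations of continuous-time games with finitely many states. Both proofs use compactness of the set of beliefs, and neither gives a rate. The later papers \cite{Nov24,Nov26} study what happens when the discount rate $\lambda$ tends to $0$. This leads to the question of how small $h$ has to be, compared with the horizon and the size of the game, for \eqref{eq:pde} to describe the game.

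\textbf{Error estimates of order $\sqrt h$} are classical for monotone approximations of Hamilton--Jacobi equations \cite{CL84,Sou85}; see \cite{Ave16} for related estimates for games. So the exponent $1/2$ is expected for a fixed finite game and a fixed horizon, and we do not claim it as new. These estimates are Euclidean, and their constants depend on Lipschitz constants of the dynamics, amplified over time by Gronwall's lemma. The dynamics of beliefs is nonexpansive in total variation, but this norm lacks the smoothness that the classical proofs use.

The subject of this paper is the \textbf{exact order of the worst-case error}. Let the action sets be finite and the payoffs lie in $[-1,1]$. \textbf{Theorem~\ref{thm:upper}} shows that the values converge uniformly for every measurable state space, and it characterizes the limit. If no stage lasts longer than $h$, the error is at most an absolute constant times
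\[
hk(0)+\int k(t)\min\left\{1,\,t,\,\sqrt{Dht}\right\}dt,\qquad D=\min\{|\Omega|,\ 1+\ln(|I||J|)\}.
\]
In particular, there is a bound that does not involve the number of states, and in which the numbers of actions enter only through their logarithms. \textbf{Theorem~\ref{thm:lower}} shows that a constant multiple of the same integral is a lower bound in the worst case. It requires $h\le1/2$ and $hk(0)\le 1/16$, at least five states, five actions for one player and two for the other. The game that attains the bound depends neither on $h$ nor on $k$. For these sizes, $\lambda\le1$ and $h\le1/16$, the worst-case error in discounted games is therefore of order $\min\{1,\sqrt{Dh/\lambda}\}$ (Corollary~\ref{cor:disc}).

The main step is Proposition~\ref{prop:dec}, which compares the belief driven by the realized actions with the belief driven by the mixed actions. Its proof borrows several ideas. We view a short stage as a transition that takes place with probability $h$, as in \cite{Nov26}. We resample the actions by a decoupled tangent sequence \cite{dlPG99}. We bound the effect of an adaptive choice by its entropy, as in \cite{RZ16}; that subsampling limits adaptivity is the theme of \cite{Bla23}. The telescoping of logarithms in Lemma~\ref{lem:states} resembles arguments in sequential prediction \cite{OLL17}. To pass to the limit we use upper and lower games in the manner of Fleming and Friedman \cite{Fle61,Fri71}, and the stability conditions of Krasovskii and Subbotin \cite{KS88}.

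\section{Organization of the paper}

The model is described in \S\ref{sec:model}, and the limit problem in \S\ref{sec:stable}. Theorem~\ref{thm:upper} is stated in \S\ref{sec:thm1} and proved in \S\ref{sec:proof1}. Theorem~\ref{thm:lower} is stated in \S\ref{sec:thm2} and proved in \S\ref{sec:proof2}. The two are combined for discounted games in \S\ref{sec:disc}. Variants of the model are discussed in \S\ref{sec:final}.

\section{State-blind stochastic games with stage duration (arbitrary state space)}

\subsection{The model}\label{sec:model}

A \emph{state-blind stochastic game} $(\Omega,I,J,g,q)$ consists of a nonempty measurable space $\Omega$, finite nonempty action sets $I$ and $J$, and, for each $a\in A:=I\times J$:
\begin{itemize}
\item a measurable payoff function $g(a):\Omega\to[-1,1]$;
\item a kernel $q(a)=P(a)-\Id$, where $P(a)$ is a Markov kernel on $\Omega$.
\end{itemize}
For general bounded payoffs, the error bounds are multiplied by $\|g\|_\infty$. We extend $g$, $P$ and $q$ linearly to $\Delta(A)$.

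Fix $T\in(0,+\infty]$. A \emph{weight function} is a continuous nonincreasing function $k:[0,T)\to[0,+\infty)$ with integral $1$. A \emph{partition} $\Pi$ of $[s,T)$ is a sequence $s=t_1<t_2<\cdots$ tending to $T$, with $h_n:=t_{n+1}-t_n\le1$. Its \emph{mesh} is $\sup_n h_n$. We write $\Pi_n$ for the partition $\{t_n,t_{n+1},\dots\}$ of $[t_n,T)$. If the mesh is at most $h$, then
\begin{equation}\label{eq:riemann}
0\le\sum_n\int_{t_n}^{t_{n+1}}\big(k(t_n)-k(r)\big)\,dr\le h\sum_n\big(k(t_n)-k(t_{n+1})\big)\le hk(0).
\end{equation}

In the game along $\Pi$, the initial state has a known law $p$. At stage $n$ the players, who know $a_1,\dots,a_{n-1}$, simultaneously choose the two coordinates of $a_n\in A$. The state then moves according to $\Id+h_nq(a_n)$. Given the past actions, the law $p_n$ of the state at stage $n$ satisfies
\begin{equation}\label{eq:true}
p_1=p,\qquad p_{n+1}=p_n\big(\Id+h_nq(a_n)\big).
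\end{equation}
Player~1 maximizes, and player~2 minimizes,
\[
E\sum_{n\ge1}h_nk(t_n)\langle p_n,g(a_n)\rangle .
\]
The sum is a continuous function of the sequence of actions. By the minimax theorem and Kuhn's theorem, the game has a value $V_\Pi(p)$, and both players have optimal behavior strategies (see \cite{MSZ15}).

For a partition $\Pi$ of $[0,T)$, put $v_{\Pi,k}(t_n,p)=V_{\Pi_n}(p)$ and interpolate linearly in time. For finite $\Omega$ this is the value function studied in \cite{Nov25}. If $T=+\infty$ and all $h_n$ equal $h$, we write $v_{h,k}$.

\subsection{Stable functions and viscosity solutions}\label{sec:stable}

A \emph{step control} is a right-continuous, piecewise constant function of time, with finitely many pieces on each compact subinterval of $[0,T)$. A step control $\mu(\cdot)$ with values in $\Delta(A)$ and an initial condition $p(t)=p$ define a trajectory by $\dot p(r)=p(r)q(\mu(r))$. The trajectory is obtained by applying Markov kernels of the form $e^{\theta q(\mu)}$, so it stays in $\Delta(\Omega)$. It satisfies $\|p(r)-p(r')\|_1\le2|r-r'|$.

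For $0\le t<s<T$ and a bounded function $F:\Delta(\Omega)\to\R$, let
\[
C_{t,s}(p,\mu(\cdot),F)=\int_t^sk(r)\langle p(r),g(\mu(r))\rangle\,dr+F(p(s)),
\]
and define the lower and upper operators
\begin{align*}
L_{t,s}F(p)&=\sup_{x\in\Delta(I)}\ \inf_{y(\cdot)}\ C_{t,s}(p,x\otimes y(\cdot),F),\\
U_{t,s}F(p)&=\inf_{y\in\Delta(J)}\ \sup_{x(\cdot)}\ C_{t,s}(p,x(\cdot)\otimes y,F).
\end{align*}
Here $x(\cdot)$ and $y(\cdot)$ range over step controls with values in $\Delta(I)$ and $\Delta(J)$.

\begin{definition}[cf.\ \cite{KS88}]
A bounded function $u:[0,T)\times\Delta(\Omega)\to\R$ is \emph{stable} if $\|u(t,\cdot)\|_\infty\to0$ as $t\to T$, and
\begin{equation}\label{eq:stable}
L_{t,s}\,u(s,\cdot)\le u(t,\cdot)\le U_{t,s}\,u(s,\cdot)\qquad\text{for all }0\le t<s<T.
\end{equation}
\end{definition}

\begin{definition}
A continuous function $u:[0,T)\times\Delta(\Omega)\to\R$ is a \emph{viscosity solution} of \eqref{eq:pde} if, for every test function $\psi$, the right-hand side of \eqref{eq:pde} with $\psi$ in place of $v$ is nonnegative at local maxima of $u-\psi$ and nonpositive at local minima. A test function is a continuously Fr\'echet differentiable function of a real number and a signed measure, for the norm $\|\cdot\|_1$. Its derivative in the direction of a measure $z$ is written $\langle z,\nabla\psi\rangle$.
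\end{definition}

\subsection{Theorem~\ref{thm:upper}: the values converge for every state space, with an explicit error}\label{sec:thm1}

For $D\ge1$ and $h\in(0,1]$, put
\[
\rho_{D,h}(t)=\min\left\{1,\,t,\,\sqrt{Dht}\right\},\qquad R(k,D,h)=\int_0^Tk(t)\rho_{D,h}(t)\,dt .
\]
By dominated convergence, $R(k,D,h)\to0$ as $h\to0$.

\begin{theorem}\label{thm:upper}
Let $(\Omega,I,J,g,q)$ be a state-blind stochastic game with finite action sets, payoffs in $[-1,1]$ and any measurable state space. Let $k$ be a weight function, and let
\[
D=\min\{|\Omega|,\ 1+\ln(|I||J|)\}.
\]
\begin{enumerate}
\item There is exactly one stable function $v_k$. It is Lipschitz, and it is a viscosity solution of \eqref{eq:pde}.
\item For every $h\in(0,1]$ and every partition $\Pi$ of $[0,T)$ with mesh at most $h$,
\begin{equation}\label{eq:main}
\|v_{\Pi,k}-v_k\|_\infty\le21\,R(k,D,h)+4hk(0).
\end{equation}
If $k(0)\le1$, the right-hand side is at most $37\,R(k,D,h)$.
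\end{enumerate}
\end{theorem}

\begin{remark}
For finite $\Omega$, \eqref{eq:main} shows that $v_k$ is the limit found in \cite[Theorem~2]{Nov25}. That theorem is not used in our proof. For infinite $\Omega$, we claim uniqueness only among stable functions, and not among viscosity solutions.
\end{remark}

\subsection{The proof of Theorem~\ref{thm:upper}}\label{sec:proof1}

In this subsection, $\rho=\rho_{D,h}$ and $R=R(k,D,h)$.

\subsubsection{Preliminaries: realized actions and mixed actions}

Let $a_1,\dots,a_N$ be random variables in $A$ with an arbitrary joint law. Let $\F_n=\sigma(a_1,\dots,a_n)$, and let $\mu_n$ be the conditional law of $a_n$ given $\F_{n-1}$. Fix $h_1,\dots,h_N\in(0,h]$ and put $t=h_1+\dots+h_N$. Define $p_n$ by \eqref{eq:true}, and define
\begin{equation}\label{eq:ghost}
\hat p_1=p,\qquad \hat p_{n+1}=\hat p_nM_n,\qquad\text{where }M_n=\Id+h_nq(\mu_n).
\end{equation}

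\begin{proposition}\label{prop:dec}
For every $\F_N$-measurable random variable $\nu$ with values in $\Delta(A)$,
\[
\big|E\langle p_{N+1}-\hat p_{N+1},g(\nu)\rangle\big|\le9\rho(t).
\]
\end{proposition}

The case $N=0$ is trivial, so let $N\ge1$. We have
\[
p_{n+1}-\hat p_{n+1}=(p_n-\hat p_n)M_n+h_np_n\big(P(a_n)-P(\mu_n)\big),
\]
and $M_n$ is a Markov kernel. Hence
\begin{equation}\label{eq:trivial}
\|p_{N+1}-\hat p_{N+1}\|_1\le2\min\{1,t\}.
\end{equation}
Proposition~\ref{prop:dec} follows from \eqref{eq:trivial} and the next two lemmas.

\begin{lemma}[Few states]\label{lem:states}
If $|\Omega|=d<\infty$, then $E\|p_{N+1}-\hat p_{N+1}\|_1\le9\sqrt{dht}$.
\end{lemma}

\begin{proof}
If $h>1/2$, this follows from \eqref{eq:trivial}, because $\min\{1,t\}\le\sqrt t\le\sqrt{2ht}$. Let $h\le1/2$. Assume first that $p(\omega)\ge1/(2d)$ for all $\omega$. Then all $p_n$ and $\hat p_n$ have full support.

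Write $\KL(p\,\|\,p')=\sum_\omega p(\omega)\ln(p(\omega)/p'(\omega))$. We use two standard facts \cite{CT06}: $\KL$ does not increase when one Markov kernel is applied to both arguments, and $\|p-p'\|_1^2\le2\KL(p\,\|\,p')$. Since $E[p_{n+1}\mid\F_{n-1}]=p_nM_n$ and $\hat p_{n+1}$ is $\F_{n-1}$-measurable,
\begin{equation}\label{eq:kl}
E\big[\KL(p_{n+1}\|\hat p_{n+1})\mid\F_{n-1}\big]
=\KL(p_nM_n\|\hat p_nM_n)+E\big[\KL(p_{n+1}\|p_nM_n)\mid\F_{n-1}\big].
\end{equation}
The first term on the right is at most $\KL(p_n\|\hat p_n)$.

To bound the second term, fix $\omega$ and write $p_{n+1}(\omega)=c+b$, where
\[
c=(1-h_n)p_n(\omega)>0,\qquad b=h_n\,(p_nP(a_n))(\omega)\in[0,h].
\]
Let $E'$ be the expectation given $\F_{n-1}$, and let $\bar b=E'b$. By concavity, $E'\ln(1+b/c)\le\ln(1+\bar b/c)$. Therefore
\begin{align*}
E'\Big[(c+b)\ln\frac{c+b}{c+\bar b}\Big]
&=E'\big[(c+b)\ln(1+b/c)\big]-(c+\bar b)\ln(1+\bar b/c)\\
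&\le E'\big[b\ln(1+b/c)\big]
\le h\,E'\ln\frac{p_{n+1}(\omega)}{(1-h_n)p_n(\omega)} .
\end{align*}
Insert this in \eqref{eq:kl} and sum over $n$. The logarithms telescope, and with $\pi=\prod_{n\le N}(1-h_n)\ge e^{-2t}$ we get
\[
E\,\KL(p_{N+1}\|\hat p_{N+1})\le h\,E\sum_\omega\ln\frac{p_{N+1}(\omega)}{\pi p(\omega)} .
\]
By \eqref{eq:true}, $p_{N+1}=\pi p+(1-\pi)p'$ for some random $p'\in\Delta(\Omega)$. Using $p(\omega)\ge1/(2d)$, concavity, and $1+2(u-1)\le u^2$, we find
\[
\sum_\omega\ln\frac{p_{N+1}(\omega)}{\pi p(\omega)}
\le\sum_\omega\ln\big(1+2d(\pi^{-1}-1)p'(\omega)\big)
\le d\ln\big(1+2(\pi^{-1}-1)\big)\le4dt .
\]
It follows that $E\|p_{N+1}-\hat p_{N+1}\|_1\le\sqrt{8dht}$.

For a general $p$, let $p^0$ be the uniform law and write $p=2\cdot\frac{p+p^0}{2}-p^0$. With the process $(a_n)$ held fixed, $p_{N+1}-\hat p_{N+1}$ is linear in $p$. The case already treated gives the bound $3\sqrt{8dht}\le9\sqrt{dht}$.
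\end{proof}

\begin{lemma}[Few actions]\label{lem:actions}
Let $\Lambda=1+\ln|A|$. For every $\Omega$ and every $\nu$ as in Proposition~\ref{prop:dec},
\[
\big|E\langle p_{N+1}-\hat p_{N+1},g(\nu)\rangle\big|\le8\sqrt{\Lambda ht}.
\]
\end{lemma}

The idea is to write the error as the mean of a martingale picked from a finite family. The choice depends on the whole play, but it involves only $1+t$ actions on average. The obvious bound on the variance of the martingale would give an error linear in $t$ for large $t$. Identity \eqref{eq:energy} below improves this to $\sqrt t$.

\begin{proof}
\emph{Step 1: a random word.} Add a blank symbol $*$ to $A$, and put $P(*)=\Id$ and $q(*)=0$. A \emph{word} is an element $w$ of $(A\cup\{*\})^N\times A$. Let $|w|$ be the number of its letters that are not blank. On an extension of the probability space, draw a word $b$ whose letters are independent given $\F_N$, with conditional laws
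\[
b_n\sim(1-h_n)\delta_*+h_n\mu_n\quad(n\le N),\qquad b_{N+1}\sim\nu .
\]
Then $E|b|=1+t$ and $E[P(b_n)\mid\F_N]=M_n$ for $n\le N$.

For a word $w$, define functions on $\Omega$ by $f^w_{N+1}=g(w_{N+1})$ and $f^w_n=P(w_n)f^w_{n+1}$. They take values in $[-1,1]$. For $n\le N$ and $a\in A\cup\{*\}$, put
\[
c^w_n=\langle p_n,f^w_{n+1}\rangle,\qquad
\gamma^w_n(a)=\langle p_nq(a),f^w_{n+1}\rangle,\qquad
\bar\gamma^w_n=\sum_{a\in A}\mu_n(a)\gamma^w_n(a).
\]
We have $|c^w_n|\le1$ and $|\gamma^w_n|\le2$. For fixed $w$ these quantities are $\F_{n-1}$-measurable, and they depend on $w$ only through $w_{n+1},\dots,w_{N+1}$. Define
\begin{gather*}
X^w=\sum_{n\le N}h_n\big(\gamma^w_n(a_n)-\bar\gamma^w_n\big),\qquad
Y^w=\sum_{n\le N}h_nc^w_n\big(\gamma^w_n(a_n)-\bar\gamma^w_n\big),\\
Q^w=\sum_{n\le N}h_n\sum_{a\in A}\mu_n(a)\gamma^w_n(a)^2 .
\end{gather*}

\emph{Step 2: two telescoping sums.} Let $\Phi_n=\langle p_n,f^b_n\rangle\in[-1,1]$. By conditional independence,
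\[
E\Phi_1=E\langle p,M_1\cdots M_Ng(\nu)\rangle=E\langle\hat p_{N+1},g(\nu)\rangle,\qquad
E\Phi_{N+1}=E\langle p_{N+1},g(\nu)\rangle .
\]
For $n\le N$ we have
\[
\Phi_n=c^b_n+\gamma^b_n(b_n),\qquad\Phi_{n+1}=c^b_n+h_n\gamma^b_n(a_n).
\]
Condition on $\F_N$ and $b_{n+1},\dots,b_{N+1}$. Then $c^b_n$ and the function $\gamma^b_n$ are fixed, while $\gamma^b_n(b_n)$ has mean $h_n\bar\gamma^b_n$ and second moment $h_n\sum_a\mu_n(a)\gamma^b_n(a)^2$. Summing $E[\Phi_{n+1}-\Phi_n]$ over $n$ gives
\begin{equation}\label{eq:mean}
E\langle p_{N+1}-\hat p_{N+1},g(\nu)\rangle=EX^b .
\end{equation}
Summing $E[\Phi_n^2-\Phi_{n+1}^2]$ over $n$ gives
\begin{equation}\label{eq:energy}
EQ^b=E\Phi_1^2-E\Phi_{N+1}^2+2EY^b+E\sum_{n\le N}h_n^2\gamma^b_n(a_n)^2\le1+2EY^b+4ht .
\end{equation}

\emph{Step 3: the cost of choosing the word.} Let $Z$ be one of $X$, $-X$, $Y$, and let $0<\eta\le1/(4h)$. We claim that
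\begin{equation}\label{eq:select}
EZ^b\le\eta h\,EQ^b+\frac{(1+t)\ln|A|}{\eta}.
\end{equation}
Fix $w$, and let $\zeta_n$ be the $n$-th term of the sum $\eta Z^w$. Then $E[\zeta_n\mid\F_{n-1}]=0$ and $|\zeta_n|\le4\eta h\le1$. Since $e^u\le1+u+u^2$ on $[-1,1]$,
\[
E[e^{\zeta_n}\mid\F_{n-1}]\le\exp\Big(\eta^2h\,h_n\sum_a\mu_n(a)\gamma^w_n(a)^2\Big).
\]
Hence $H^w:=\eta Z^w-\eta^2hQ^w$ satisfies $Ee^{H^w}\le1$ for each fixed $w$.

Let $\chi$ be the law that $b$ would have if $\nu$ and all $\mu_n$ were uniform on $A$. This is a deterministic probability on words, and $\Pr(b=w\mid\F_N)\le|A|^{|w|}\chi(w)$. Each $H^w$ is $\F_N$-measurable. By Jensen's inequality,
\[
E\big[H^b-|b|\ln|A|\big]\le\ln E\big[|A|^{-|b|}e^{H^b}\big]\le\ln\sum_w\chi(w)\,Ee^{H^w}\le0 .
\]
This is \eqref{eq:select}.

\emph{Step 4: conclusion.} Put $\beta=\sqrt{\Lambda ht}$ and $\theta=\min\{1,t\}$. If $\beta>\theta/4$, the lemma follows from \eqref{eq:trivial}. So assume that $\beta\le\theta/4$.

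We first show that $EQ^b\le4\theta$. For $t\le1$ this holds because $Q^b\le4t$. For $t>1$, apply \eqref{eq:select} with $Z=Y$ and $\eta=1/(4h)$ to get $EY^b\le\frac14EQ^b+8ht\ln|A|$. Together with \eqref{eq:energy}, this gives
\[
EQ^b\le2+32ht\ln|A|+8ht\le2+32\beta^2\le4 .
\]
Now apply \eqref{eq:select} with $Z=\pm X$ and $\eta=\beta/(h\theta)\le1/(4h)$. Since $(1+t)\theta\le2t$,
\[
|EX^b|\le4\beta+\frac{2\Lambda ht}{\beta}=6\beta .
\]
By \eqref{eq:mean}, the lemma is proved.
\end{proof}

\subsubsection{Preliminaries: the lower and upper games}

The operators $L_{t,s}$ and $U_{t,s}$ are monotone and nonexpansive for $\|\cdot\|_\infty$. They send $0$ to functions bounded in absolute value by $\int_t^sk$. So for a partition $\Pi$ of $[s,T)$, the uniform limits
\[
L_\Pi=\lim_{N\to\infty}L_{t_1,t_2}\cdots L_{t_N,t_{N+1}}0,\qquad
U_\Pi=\lim_{N\to\infty}U_{t_1,t_2}\cdots U_{t_N,t_{N+1}}0
\]
exist and are bounded in absolute value by $\int_s^Tk$. Moreover $L_{\Pi_n}=L_{t_n,t_{n+1}}L_{\Pi_{n+1}}$, and likewise for $U$.

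\begin{lemma}\label{lem:order}
For any two partitions $\Pi,\Pi'$ of $[s,T)$, we have $L_\Pi\le U_{\Pi'}$.
\end{lemma}

\begin{proof}
Constant controls are step controls, so $L_{t,t'}F\le U_{t,t'}F$. For $t<r<t'$ we have $L_{t,t'}F\le L_{t,r}L_{r,t'}F$. Indeed, the infimum over $y(\cdot)$ can be taken successively on the two subintervals, and on the right-hand side player~1 is free to keep the same $x$ after time $r$. Symmetrically, $U_{t,t'}F\ge U_{t,r}U_{r,t'}F$. For the common refinement $\Pi''$ of $\Pi$ and $\Pi'$, we obtain $L_\Pi\le L_{\Pi''}\le U_{\Pi''}\le U_{\Pi'}$.
\end{proof}

\begin{lemma}\label{lem:euler}
Let $\Pi$ be a partition of $[s,T)$ with mesh at most $h$. Let $\mu(\cdot)$ be a step control, and let $p(\cdot)$ be its trajectory from $p(s)=p$. Let $\mu_n$ be the average of $\mu(\cdot)$ over $[t_n,t_{n+1})$, and define $\hat p_n$ by \eqref{eq:ghost}. Then $\|p(r)-\hat p_n\|_1\le4\rho(r)$ for $r\in[t_n,t_{n+1}]$.
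\end{lemma}

\begin{proof}
We have
\[
\|p(t_{n+1})-p(t_n)M_n\|_1=\Big\|\int_{t_n}^{t_{n+1}}\big(p(r)-p(t_n)\big)q(\mu(r))\,dr\Big\|_1\le2h_n^2 .
\]
Since the $M_n$ are Markov kernels, $\|p(t_n)-\hat p_n\|_1\le2\min\{1,ht_n\}$. For $r\in[t_n,t_{n+1}]$, this gives
\[
\|p(r)-\hat p_n\|_1\le2\min\{1,hr\}+2\min\{h,r\}.
\]
Each of the two minima is at most $\min\{1,r,\sqrt{hr}\}\le\rho(r)$.
\end{proof}

\begin{lemma}\label{lem:sim}
Let $\Pi$ be a partition of $[s,T)$ with mesh at most $h$, and let $\varepsilon(h)=13R+hk(0)$. Then
\[
V_\Pi\le L_\Pi+\varepsilon(h)\qquad\text{and}\qquad V_\Pi\ge U_\Pi-\varepsilon(h).
\]
\end{lemma}

\begin{proof}
The second inequality follows from the first by exchanging the players. Fix $p$, an optimal strategy $\sigma$ of player~1 for $V_\Pi(p)$, and $\delta>0$. We construct a reply $\tau$ together with an auxiliary trajectory starting from $p(t_1)=p$.

Suppose that $p(t_n)$ has been defined as a function of the history $(a_1,\dots,a_{n-1})$. Let $x_n$ be the mixed action of $\sigma$ after this history. By the definition of $L_{t_n,t_{n+1}}$, there is a step control $y_n(\cdot)$ on $[t_n,t_{n+1})$ such that the control $\mu(r)=x_n\otimes y_n(r)$ and its trajectory satisfy
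\[
\int_{t_n}^{t_{n+1}}k(r)\langle p(r),g(\mu(r))\rangle\,dr+L_{\Pi_{n+1}}(p(t_{n+1}))\le L_{\Pi_n}(p(t_n))+2^{-n}\delta .
\]
This defines $p(t_{n+1})$. Let $\tau$ play the time average of $y_n(\cdot)$ after this history. There are finitely many histories of each length, so no question of measurability arises. Summing over $n$, we obtain on every play
\begin{equation}\label{eq:pathwise}
\int_s^Tk(r)\langle p(r),g(\mu(r))\rangle\,dr\le L_\Pi(p)+\delta .
\end{equation}

Under $(\sigma,\tau)$, the conditional law $\mu_n$ of $a_n$ is the average of $\mu(\cdot)$ over $[t_n,t_{n+1})$. Thus Proposition~\ref{prop:dec} and Lemma~\ref{lem:euler} concern the same sequence $\hat p_n$. For $r\in[t_n,t_{n+1})$, the variable $\mu(r)$ is $\F_{n-1}$-measurable. Apply Proposition~\ref{prop:dec} with $N=n-1$ and $\nu=\mu(r)$, and then Lemma~\ref{lem:euler}. As $\rho(t_n-s)\le\rho(r)$, we get
\[
E\langle p_n,g(\mu(r))\rangle\le E\langle p(r),g(\mu(r))\rangle+13\rho(r).
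\]
By the optimality of $\sigma$, \eqref{eq:riemann} and \eqref{eq:pathwise},
\begin{align*}
V_\Pi(p)&\le\sum_n\int_{t_n}^{t_{n+1}}k(t_n)\,E\langle p_n,g(\mu(r))\rangle\,dr\\
&\le hk(0)+\sum_n\int_{t_n}^{t_{n+1}}k(r)\,E\langle p_n,g(\mu(r))\rangle\,dr
\le hk(0)+13R+L_\Pi(p)+\delta .
\end{align*}
Let $\delta$ tend to $0$.
\end{proof}

\subsubsection{The proof of Theorem~\ref{thm:upper}}

\begin{proof}
Define $v_k(s,p)=\sup_\Pi L_\Pi(p)$, where $\Pi$ ranges over the partitions of $[s,T)$. By Lemmas~\ref{lem:order} and~\ref{lem:sim}, every such partition with mesh at most $h$ satisfies
\begin{equation}\label{eq:sandwich}
V_\Pi-\varepsilon(h)\le L_\Pi\le v_k(s,\cdot)\le U_\Pi\le V_\Pi+\varepsilon(h).
\end{equation}
In particular, $L_\Pi$, $U_\Pi$ and $V_\Pi$ converge uniformly to $v_k(s,\cdot)$ as the mesh tends to $0$.

\emph{Stability and uniqueness.} We have $|v_k(s,\cdot)|\le\int_s^Tk$. Let $t<s$, and let $\Pi$ be a partition of $[s,T)$. Extend it by finitely many points to a partition $\Pi'$ of $[t,T)$. The refinement inequalities in the proof of Lemma~\ref{lem:order} give
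\[
L_{t,s}L_\Pi\le L_{\Pi'}\le v_k(t,\cdot)\le U_{\Pi'}\le U_{t,s}U_\Pi .
\]
Letting the mesh of $\Pi$ tend to $0$, we obtain \eqref{eq:stable} for $v_k$. Conversely, let $u$ be stable. Iterating \eqref{eq:stable} and using the condition at $T$, we get $L_\Pi\le u(s,\cdot)\le U_\Pi$ for every partition $\Pi$ of $[s,T)$. Hence $u=v_k$.

\emph{Lipschitz continuity.} For fixed strategies, the payoff along $\Pi$ is Lipschitz in $p$ with constant $\sum_nh_nk(t_n)\le1+hk(0)$. The same holds for $V_\Pi$, so $v_k(s,\cdot)$ is $1$-Lipschitz. Trajectories have speed at most $2$, so \eqref{eq:stable} gives
\begin{equation}\label{eq:lip}
|v_k(t,p)-v_k(s,p)|\le(k(0)+2)|t-s| .
\end{equation}

\emph{The equation.} Let $v_k-\psi$ have a local maximum at $(t,p)$. For $s>t$ close to $t$, the right inequality in \eqref{eq:stable} implies $\psi(t,p)\le U_{t,s}[\psi(s,\cdot)](p)$. Uniformly over step controls, $p(s)=p+(s-t)\,p\,q(\bar\mu)+O((s-t)^2)$, where $\bar\mu$ is the average of the control over $[t,s)$. Expanding to first order in $s-t$, we get
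\[
0\le\partial_t\psi(t,p)+\min_{y\in\Delta(J)}\max_{x\in\Delta(I)}\big[k(t)\langle p,g(x\otimes y)\rangle+\langle p\,q(x\otimes y),\nabla\psi(t,p)\rangle\big].
\]
This is the required inequality. Local minima are handled in the same way with $L_{t,s}$.

\emph{The error.} By \eqref{eq:sandwich} applied to $\Pi_n$, we have $|v_{\Pi,k}-v_k|\le\varepsilon(h)$ at each time $t_n$. By \eqref{eq:lip}, linear interpolation adds at most $h(k(0)+2)$. Thus
\[
\|v_{\Pi,k}-v_k\|_\infty\le13R+2hk(0)+2h .
\]
If $k(0)>1$, then $h\le hk(0)$. If $k(0)\le1$, then $\int_{1/2}^Tk\ge1/2$ and $\rho(1/2)\ge h/2$, so $h\le4R$. In both cases \eqref{eq:main} follows. In the second case we also have $4hk(0)\le16R$, which proves the last assertion.
\end{proof}

\section{Optimality of the error bound}

\subsection{Theorem~\ref{thm:lower}: one game of each size attains the bound}\label{sec:thm2}

\begin{theorem}\label{thm:lower}
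Let $d,n_1,n_2$ be integers such that
\begin{equation}\label{eq:sizes}
d\ge5,\qquad\max\{n_1,n_2\}\ge5,\qquad\min\{n_1,n_2\}\ge2,
\end{equation}
and let $D=\min\{d,\ 1+\ln(n_1n_2)\}$. There are a state-blind stochastic game with $|\Omega|\le d$, $|I|\le n_1$, $|J|\le n_2$ and payoffs in $[-1,1]$, and a state $o$, with the following property. For every weight function $k$ on $[0,+\infty)$ and every $h\in(0,1/2]$ with $hk(0)\le1/16$,
\[
v_k(0,\delta_o)=0\qquad\text{and}\qquad|v_{h,k}(0,\delta_o)|\ge10^{-5}\,R(k,D,h).
\]
\end{theorem}

\subsection{The proof of Theorem~\ref{thm:lower}}\label{sec:proof2}

\subsubsection{Preliminaries: the game $\Gamma_m$}

For an integer $m\ge1$, the game $\Gamma_m$ has state space $\Omega=\{o\}\cup(\{0,\dots,m\}\times\{-1,1\})$. We call $1,\dots,m$ the \emph{slots}. Player~2 chooses $j\in\{-1,1\}$. Each $P(i,j)$ is a deterministic map, and player~1 has three kinds of actions.
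\begin{itemize}
\item \emph{Reset.} Every state is sent to $o$. The payoff is $0$.
\item \emph{Write} $e\in\{-1,1\}$ in slot $\ell$. The state $o$ is sent to $(\ell,ej)$, and the other states are fixed. The payoff is $0$.
\item \emph{Read} with $\kappa\in\{-1,1\}^m$. Put $\kappa_0=1$. For $0\le\ell\le m$, the state $(\ell,e)$ pays $\kappa_\ell e$ and is sent to $(0,\kappa_\ell e)$. The state $o$ pays $0$ and is fixed.
\end{itemize}
Thus $|\Omega|=2m+3$, $|I|=2^m+2m+1$ and $|J|=2$. For a belief $p$, put
\[
\alpha=p(o),\qquad z_\ell=p(\ell,1)-p(\ell,-1)\quad(0\le\ell\le m),\qquad S=z_0+\sum_{\ell=1}^m|z_\ell| .
\]

\begin{lemma}\label{lem:zero}
In $\Gamma_m$, we have $v_k(0,\delta_o)=0$ for every weight function $k$.
\end{lemma}

\begin{proof}
Let $y$ be uniform on $J$. For every $x$, the kernel $P(x\otimes y)$ preserves the set of beliefs with $z_0=\dots=z_m=0$. So every trajectory from $\delta_o$ under a control $x(\cdot)\otimes y$ stays in this set, on which all payoffs vanish. Hence $U_\Pi(\delta_o)\le0$. Always resetting shows that $L_\Pi(\delta_o)\ge0$. We conclude by \eqref{eq:sandwich}.
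\end{proof}

In the game with stage duration $h$, player~1 will follow a \emph{schedule}. A schedule fixes in advance, for each stage, whether he resets, reads, or writes in a given slot. When he writes, he draws $e$ uniformly. When he reads, he chooses $\kappa$ with $\kappa_\ell z_\ell=|z_\ell|$ for all $\ell\ge1$; he can compute $z_\ell$ from the past actions. By \eqref{eq:true}, the effects are as follows.
\begin{itemize}
\item A reset replaces $\alpha$ by $(1-h)\alpha+h$ and multiplies $z_0,\dots,z_m$ by $1-h$.
\item Writing in slot $\ell$ adds $h\alpha ej$ to $z_\ell$ and then multiplies $\alpha$ by $1-h$.
\item Reading pays $S$. It adds $h\sum_{\ell\ge1}|z_\ell|$ to $z_0$ and then multiplies $z_1,\dots,z_m$ by $1-h$. It changes neither $\alpha$ nor $S$.
\end{itemize}
Start from $\delta_o$. Whatever player~2 does, $\alpha$ is deterministic, and each sign $ej$ is uniform and independent of the preceding history. Also $z_0\ge0$ at all times, so all stage payoffs $\langle p_n,g(a_n)\rangle$ are nonnegative.

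\begin{lemma}\label{lem:build}
Let $h\le1/2$, and let $N\ge1$ be an integer. If a finite schedule ends with $\alpha\ge1/5$, it can be continued for $2N$ stages so that, at their end, $ES\ge\rho_{m,h}(Nh)/100$ against every strategy of player~2.
\end{lemma}

\begin{proof}
Put
\[
M=\lceil1/h\rceil,\quad W=\min\{N,M\},\quad K=\lceil N/M\rceil,\quad B=\min\{W,mK\},\quad n=\lfloor W/B\rfloor\ge\frac W{2B}.
\]
A \emph{batch} consists of $n$ consecutive stages of writing in one slot. Player~1 makes $B$ batches. He groups them into at most $K$ \emph{rounds}, so that the batches of a round use distinct slots. This is possible because $B\le mK$. Between two rounds he reads for $M$ stages. All this takes at most $W+(K-1)M\le2N$ stages, and he reads during the remaining ones.

There are at most $M$ stages of writing, and at each of them $\alpha\ge\frac15(1-h)^{1/h}\ge\frac1{20}$. So a batch adds to $z_\ell$ a sum $\zeta$ of $n$ independent uniform signs, with deterministic coefficients that are at least $h/20$. This sum is symmetric and independent of the previous value of $z_\ell$. Since $|z+\zeta|+|z-\zeta|\ge2|\zeta|$ for all $z$, we have $E|z_\ell+\zeta|\ge E|\zeta|$. By H\"older's inequality and $E\zeta^4\le3(E\zeta^2)^2$,
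\[
E|\zeta|\ge\frac{(E\zeta^2)^{3/2}}{(E\zeta^4)^{1/2}}\ge\frac h{20}\sqrt{\frac n3}.
\]
At the end of a round, $E\sum_{\ell\ge1}|z_\ell|$ is therefore at least this quantity times the number of batches in the round.

As $(1-h)^M\le1/2$, the reading between two rounds adds at least half of $\sum_{\ell\ge1}|z_\ell|$ to $z_0$. During the $2N$ stages $z_0$ never decreases, and after the last round $S$ is constant. Summing over the rounds, we obtain at the end
\[
ES\ge\frac{Bh}{40}\sqrt{\frac n3}\ge\frac{h\sqrt{BW}}{100}.
\]
Finally, $hW\ge\min\{1,Nh\}$ and $KW\ge N$. Hence
\[
h\sqrt{BW}=\min\{hW,\ h\sqrt{mKW}\}\ge\min\{1,\ Nh,\ h\sqrt{mN}\}=\rho_{m,h}(Nh).\qedhere
\]
\end{proof}

\subsubsection{The proof of Theorem~\ref{thm:lower}}

\begin{proof}
We first bound the value of $\Gamma_m$ from below. Write $\rho=\rho_{m,h}$. Divide the stages into consecutive blocks of lengths $4N$, for $N=1,2,4,8,\dots$ In the block of length $4N$, player~1 resets for $N$ stages, follows Lemma~\ref{lem:build} for $2N$ stages, and reads for $N$ stages.

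To see that the lemma applies, put $\theta=(1-h)^N$. Fewer than $4N$ stages precede the block, and each of them multiplies $\alpha$ by at least $1-h$. So after the resets $\alpha\ge1-\theta+\theta^5$. This is at least $1/5$, as one sees by treating $\theta\le4/5$ and $\theta>4/5$ separately.

The block ends before time $8Nh$. Each of its last $N$ stages has weight at least $hk(8Nh)$ and expected payoff at least $\rho(Nh)/100$. Since $\rho$ is nondecreasing and $\rho(16t)\le16\rho(t)$,
\[
\int_{8Nh}^{16Nh}k(t)\rho(t)\,dt\le128\,Nh\,k(8Nh)\,\rho(Nh).
\]
All other stage payoffs are nonnegative. Summing over the blocks gives
\[
v_{h,k}(0,\delta_o)\ge\frac1{12800}\int_{8h}^{\infty}k(t)\rho(t)\,dt .
\]
By assumption, $\int_0^{8h}k\le8hk(0)\le1/2$. Hence $\int_0^{8h}k\rho\le\rho(8h)/2\le\int_{8h}^\infty k\rho$, and therefore
\begin{equation}\label{eq:lowerm}
v_{h,k}(0,\delta_o)\ge\frac{R(k,m,h)}{25600}.
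\end{equation}

It remains to choose $m$. Exchanging the players and replacing $g$ by $-g$ changes the sign of all values, so we may assume that $n_1\ge n_2$. Let $m$ be the largest integer with $2m+3\le d$ and $2^m+2m+1\le n_1$. By \eqref{eq:sizes}, $m\ge1$. By maximality, either $d\le2m+4\le6m$, or $n_1<2^{m+1}+2m+3\le2^{m+3}$. In the second case, $1+\ln(n_1n_2)\le1+2(m+3)\ln2\le7m$. So in both cases $D\le7m$, and $R(k,D,h)\le\sqrt7\,R(k,m,h)$. Since $25600\sqrt7<10^5$, the theorem follows from \eqref{eq:lowerm} and Lemma~\ref{lem:zero}.
\end{proof}

\section{Discounted games with stage duration}\label{sec:disc}

Let $T=+\infty$. Define the worst-case error
\[
\mathcal E(d,n_1,n_2,k,h)=\sup\|v_{h,k}-v_k\|_\infty,
\]
where the supremum is over state-blind stochastic games with $|\Omega|\le d$, $|I|\le n_1$, $|J|\le n_2$ and payoffs in $[-1,1]$.

\begin{corollary}\label{cor:disc}
Assume \eqref{eq:sizes}, and let $D=\min\{d,\ 1+\ln(n_1n_2)\}$ and $0<h\le1/16$. For every weight function with $k(0)\le1$,
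\[
10^{-5}R(k,D,h)\le\mathcal E(d,n_1,n_2,k,h)\le37\,R(k,D,h).
\]
In particular, for $k(t)=\lambda e^{-\lambda t}$ with $\lambda\in(0,1]$,
\[
10^{-6}\min\left\{1,\sqrt{Dh/\lambda}\right\}\le\mathcal E(d,n_1,n_2,k,h)\le37\min\left\{1,\sqrt{Dh/\lambda}\right\}.
\]
The upper bounds hold without \eqref{eq:sizes}, for all $h\le1$, and also for $d=+\infty$.
\end{corollary}

\begin{proof}
The first assertion follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}, because $R$ is nondecreasing in $D$. Let $k(t)=\lambda e^{-\lambda t}$. Since $\rho_{D,h}$ is concave, Jensen's inequality gives $R(k,D,h)\le\rho_{D,h}(1/\lambda)$. Since it is nondecreasing and $\int_{1/\lambda}^\infty k=1/e$, we also have $R(k,D,h)\ge\rho_{D,h}(1/\lambda)/e$. For $\lambda\le1$, $\rho_{D,h}(1/\lambda)=\min\{1,\sqrt{Dh/\lambda}\}$. The upper bounds use only Theorem~\ref{thm:upper}.
\end{proof}

\begin{remark}[Patient players]
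Let $h$ and $\lambda$ both tend to $0$. If $h/\lambda\to0$, the error tends to $0$ in every game covered by Theorem~\ref{thm:upper}. By \eqref{eq:lowerm} and Lemma~\ref{lem:zero}, this condition is also necessary in the five-state game $\Gamma_1$.
\end{remark}

\section{Final comments}\label{sec:final}

\begin{remark}[Discretizations of continuous-time games]
In the model of \cite{Sor18}, the state follows the continuous-time chain with generator $q(a_n)$ during stage $n$, and the payoff is integrated against $k$. Apply Lemma~\ref{lem:euler} with $\mu(r)=\delta_{a_n}$ on $[t_n,t_{n+1})$. Together with \eqref{eq:riemann}, it shows that for each sequence of actions the expected payoffs in the two models differ by at most $4R(k,D,h)+hk(0)$. By \eqref{eq:sandwich}, under the assumptions of Theorem~\ref{thm:upper} the value of that model at time $0$ is within $17R(k,D,h)+2hk(0)$ of $v_k(0,\cdot)$.
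\end{remark}

\begin{remark}[Infinitely many states and actions]
The finiteness of the action sets cannot simply be dropped from Theorem~\ref{thm:upper}. Define $\Gamma_\infty$ like $\Gamma_m$, with slots $1,2,\dots$ and with vectors $\kappa$ that have finitely many negative coordinates. Then $\Omega$ and $I$ are countable, and $|J|=2$. Let $T=+\infty$. Player~1 can use the strategy built for any $\Gamma_m$. Letting $m\to\infty$ in \eqref{eq:lowerm}, we see that his maxmin from $\delta_o$ is at least
\[
\frac1{25600}\int_0^\infty k(t)\min\{1,t\}\,dt>0
\]
for all small $h$. The proof of Lemma~\ref{lem:zero} still gives $U_\Pi(\delta_o)\le0$, so every stable function is nonpositive at $(0,\delta_o)$. The maxmin of $\Gamma_\infty$ therefore does not converge to a stable function.
\end{remark}

\begin{remark}[Small games]
Theorem~\ref{thm:upper} covers the sizes excluded by \eqref{eq:sizes}, including games with one player. We do not claim that it is sharp for them.
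\end{remark}

\end{document}
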